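\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Cost of Defining Surprise Minimization by Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haret (2021) describes the Dalal, Hamming min-max and Hamming surprise revision operators by postulates of a common shape. Each expresses the result of revision through flips, disjunctions over the models of the prior, and revisions of two fixed complete formulas. The postulate for Dalal's operator is correct, but the other two fail as stated. We show that no fixed postulate of this shape can replace them. Over $n$ atoms, such a definition of either operator needs $n/2-O(1)$ nested revisions. If it uses one bound variable, as the original postulates do, it contains $\Omega(2^{n/2})$ revisions when written out in full. The first bound is tight up to an additive constant, and the second up to a polynomial factor. We then study two extensions of the notation. Disjunctions over the models of the new information bring the min-max operator to constant depth, but surprise still needs depth $\Theta(n)$ unless Haret's fresh-atom correction is also allowed. Sumsets of arbitrary subformulas reduce each linear depth bound to $\log_2 n+O(1)$, and $O(\log n)$ distinct sumsets and revisions suffice for both operators.
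\end{abstract}

\section{Introduction}

A belief revision operator can be presented by a construction, which says how to compute the new belief, or by postulates, which say how it must behave \cite{AGM,KM}. Dalal's construction \cite{Dalal} keeps the models of the new information that are nearest, in Hamming distance, to some model of the prior. The min-max operator \cite{HW} keeps those whose farthest model of the prior is nearest. Haret \cite{Haret} added the surprise operator, in which each model of the prior first subtracts its distance to the nearest option on offer. This is minimax regret with distances as losses.

Haret also proposed a way to describe all three operators without numbers. A first group of postulates settles revision for two base priors, which make all atoms false and all atoms true. One further postulate expresses an arbitrary revision through these base cases, by flipping atoms and taking disjunctions over the models of the prior. We call the expressions in such postulates \emph{flip schemes}. A scheme with one base revision defines Dalal's operator over every alphabet. Schemes with two nested base revisions are offered for the other operators.

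This paper asks how far that method reaches. The last two schemes turn out to be incorrect, and the obstacle lies in the notation itself. Suppose an agent expects that either all $n$ proposals on a ballot will pass or none will, and then receives information that excludes no outcome. Both min-max and surprise tell it to expect about half to pass. But a base revision can only pick the smallest or the largest interpretations in a set, so a scheme must work toward such a compromise one layer at a time.

\paragraph{Contributions.}
We show that a flip scheme for the min-max or the surprise operator on $n$ atoms needs depth $n/2-O(1)$ and, if it has one bound variable, length $\Omega(2^{n/2})$. This holds however many fresh atoms are in reserve, and even with the \emph{adjunction} device by which Haret adds them to the models of the prior. We give schemes that meet these bounds up to an additive constant and a polynomial factor, respectively.

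We then determine the least depth under every combination of adjunction with two further devices: disjunction over the models of the input, and sums of arbitrary subschemes. Table~\ref{tab:main} gives the answer. Along the way we obtain correct replacements for the two failing postulates, in the extended notation, and a scheme for surprise with only $O(\log n)$ distinct sums and revisions. Our lower bounds concern explicit definitions by schemes. They do not exclude characterizations by postulates of other forms.

\begin{table}[t]\centering
\begin{tabular}{lcc}
\toprule
Devices allowed & Min-max & Surprise\\
\midrule
none, or adjunction & $n/2+O(1)$ & $n/2+O(1)$\\
input disjunction & $\le 2$ & $\Theta(n)$\\
sums, with or without adjunction & $\log_2 n+O(1)$ & $\log_2 n+O(1)$\\
sums and input disjunction & $\le 2$ & $\log_2 n+O(1)$\\
input disjunction and adjunction & $\le 2$ & $\le 2$\\
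\bottomrule
\end{tabular}
\caption{Least depth of a defining scheme on $n$ atoms. Dalal's operator has depth at most $1$ throughout. The lower bounds allow any reserve of fresh atoms. The upper bounds use an empty reserve, except for surprise in the last row.}
\label{tab:main}
\end{table}

\paragraph{Related work.}
Lehmann, Magidor and Schlechta \cite{LMS} characterize classes of distance-based operators by an infinite family of conditions. Ben-Naim \cite{BN} shows that, for several such classes, finite universal conditions do not suffice. Tur\'an and Yaggie \cite{TY} study characterizability using finite model theory. These results concern classes of operators. We are not aware of earlier lower bounds for explicit definitions of the three Hamming operators.

Sums are the dilations of mathematical morphology, and Bloch et al.\ \cite{BLPU} express revision and merging by iterating them. Our logarithmic construction computes a distance transform in the sense of \cite{FH}. Working at geometrically spaced scales is a familiar idea for such transforms \cite{RT,BK}; here each scale must cost only a constant number of set operations. Definability from Boolean operations and sumsets has been studied for sets of natural numbers \cite{PD}. Our lower bounds for sums follow the usual pattern of Ehrenfeucht--Fra\"iss\'e arguments, in which the visible radius doubles in each round.

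\paragraph{Outline.}
Section~\ref{sec:prelim} defines flip schemes and examines the original postulates. Section~\ref{sec:basic} bounds the depth and length of schemes in the original notation. Section~\ref{sec:input} adds input disjunctions, and Section~\ref{sec:sums} adds sums. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Propositional logic.}
Interpretations are subsets of a finite set $A$ of atoms, and $\U$ is the set of all of them. We write $[\psi]$ for the set of models of $\psi$, $d(v,w)=|v\sd w|$ for Hamming distance, and $d(v,\psi)=\min_{w\in[\psi]}d(v,w)$. The formulas $\epsilon$ and $\alpha$ have the single models $\emptyset$ and $A$. The \emph{flip} $f_v(\psi)$ negates the atoms of $v$ in $\psi$, so its models are the sets $x\sd v$ with $x\in[\psi]$.

To account for fresh atoms, we split $A$ into a set $B$ of $n$ atoms and a possibly empty \emph{reserve} $C$. An \emph{instance} consists of a consistent prior $\phi$ and a consistent input $\mu$, all of whose models are subsets of $B$.

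\paragraph{Distance-based revision.}
The \emph{Dalal}, \emph{min-max} and \emph{surprise} operators select the $w\in[\mu]$ that minimize, respectively,
\[
\min_{v\in[\phi]}d(v,w),\qquad
\max_{v\in[\phi]}d(v,w),\qquad
\max_{v\in[\phi]}\bigl(d(v,w)-d(v,\mu)\bigr).
\]
We call the last two quantities the \emph{max-distance} and \emph{max-surprise} of $w$. The three operators agree when the prior has one model. In particular, the \emph{base revisions} $\epsilon\circ\psi$ and $\alpha\circ\psi$ keep the models of $\psi$ of least and of greatest size, respectively. Both are inconsistent if $\psi$ is.

\paragraph{Flip schemes.}
\emph{Flip schemes} are generated by the grammar
\[
t::=\phi\mid\mu\mid\epsilon\mid\alpha\mid\top\mid\lnot t\mid t\land t\mid t\lor t\mid f_v(t)\mid\bigvee_{v\in[\phi]}t\mid\epsilon\circ t\mid\alpha\circ t,
\]
where $v$ is a variable, which may be bound repeatedly. Given an instance and an assignment to its free variables, a scheme has a set of interpretations as its \emph{value}. A closed scheme \emph{defines} an operator $\circ$ if its value is $[\phi\circ\mu]$ on every instance. The scheme may depend on $B$ and $C$. We consider three additional devices.

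\begin{description}
\item[Adjunction.] For each $v\in[\phi]$ choose $x_v\subseteq C$ of size $d(v,\mu)$, with these sets pairwise disjoint. Put $v^*=v\cup\bigcup_{u\ne v}x_u$. A scheme may use $f_{v^*}(t)$ for a variable ranging over $[\phi]$, provided the reserve is large enough for all instances. This device comes from \cite{Haret}. Note that $v^*=v$ whenever $\phi\models\mu$.
\item[Input disjunction.] A scheme may use $\bigvee_{w\in[\mu]}t$, and flips by $w$.
\item[Sums.] A scheme may use $t\oplus t'$, with value $\{x\sd y\mid x\in[t],\ y\in[t']\}$. This is the disjunction of the flips of $t'$ by all models of $t$.
\end{description}

The \emph{depth} of a scheme is the largest number of base revisions and sums on a branch of its syntax tree. Its \emph{length} is the number of occurrences of base revisions in that tree. Its number of \emph{steps} is the number of distinct subschemes that are base revisions or sums, so a repeated subscheme counts once. All other operations are free.

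\begin{example}
Haret's Best-of-Best and Best-of-Worst postulates equate $\phi\circ\mu$ with, respectively,
\[
\mu\land\bigvee_{v\in[\phi]}f_v\Bigl(\epsilon\circ\bigvee_{v\in[\phi]}f_v(\mu)\Bigr)
\quad\text{and}\quad
\mu\land\bigvee_{v\in[\phi]}f_v\Bigl(\epsilon\circ\bigvee_{v\in[\phi]}\bigl(\alpha\circ f_v(\mu)\bigr)\Bigr).
\]
The Best-of-Worst-Surprise postulate uses the second scheme with $f_{v^*}$ in place of $f_v$. All three need only one variable. The first scheme selects the shortest differences $v\sd w$ and recovers $w$ from them, so it defines Dalal's operator.
\end{example}

The second scheme maximizes over the models of $\mu$ for a fixed $v$, whereas the min-max operator maximizes over the models of $\phi$ for a fixed $w$.

\begin{proposition}\label{prop:fail}
For $n\ge1$, the min-max operator violates Best-of-Worst, and the surprise operator violates Best-of-Worst-Surprise.
\end{proposition}
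\begin{proof}
Take $\phi=\epsilon$ and $[\mu]=\{\emptyset,\{p\}\}$ with $p\in B$. Both operators select $\emptyset$, and both schemes select $\{p\}$.
\end{proof}

Thus Theorems 2 and 3 of \cite{Haret} do not hold as printed. We now ask what any correct replacement must cost.

\section{Bounding the Depth and Length of Flip Schemes}\label{sec:basic}

In this section schemes may use adjunction, but neither of the other devices. The lower bounds come from one instance. Let $n\ge10$ and $h=\lfloor n/2\rfloor$. Take disjoint $H,H'\subseteq B$ of size $h$, and put
\[
D=H\cup H',\qquad[\phi]=\{H,H'\},\qquad[\mu]=\{w\mid w\subseteq D\}.
\]
Since $\phi\models\mu$, adjunction has no effect and max-surprise equals max-distance. For $w\subseteq D$ write $a=|w\cap H|$ and $b=|w\cap H'|$. The max-distance of $w$ is $h+|a-b|$, so both operators select exactly the $w\subseteq D$ with $a=b$.

Put $a'=\min(a,h-a)$ and $b'=\min(b,h-b)$. The \emph{type} of $w\subseteq D$ consists of its \emph{level} $a'+b'\le h$ and its \emph{skew} $|a'-b'|$. Flips by $H$ and $H'$ preserve types. We use three facts.

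\begin{description}
\item[(T1)] An interpretation of level $i$ has size between $i$ and $2h-i$. Every type of level $i$ occurs at both of these extreme sizes.
\item[(T2)] If $|w|\in\{c,2h-c\}$ with $c\le h$, then $w$ has level $c$ or skew $h-c$.
\item[(T3)] Every level $i\le h-1$ occurs. If $2\le i\le h-3$, then two types of level $i$ have skew at most $3$.
\end{description}

Fact (T1) follows from $a'\le a\le h-a'$ and $b'\le b\le h-b'$. For (T2), the level is $c$ if $a$ and $b$ lie on the same side of $h/2$, and otherwise the skew is $|a+b-h|=h-c$. For (T3), split $i$ into $a'+b'$ as evenly as possible, and for the second type move one unit from the smaller part to the larger.

Call an occurrence of a base revision a \emph{node}. The \emph{children} of a node $\epsilon\circ t$ or $\alpha\circ t$ are the outermost nodes of $t$. A node \emph{reaches} a type if, under some assignment, its value contains a subset of $D$ of that type. Its \emph{rank} is the largest level it reaches, or $0$ if there is none. A type is \emph{untouched in $t$} if its level is positive and no outermost node of $t$ reaches it.

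\begin{lemma}\label{lem:untouched}
Under any assignment, the value of $t$ contains either all or none of the subsets of $D$ whose types are untouched in $t$.
\end{lemma}
\begin{proof}
Let $G$ be the set of these interpretations. It is closed under flips by $H$ and $H'$. The values of $\phi$, $\epsilon$, $\alpha$ and the outermost nodes miss $G$, while those of $\mu$ and $\top$ contain it. Connectives, disjunctions and flips preserve the property of containing or missing $G$.
\end{proof}

A node can therefore reach a new level only after its children have cleared all the lower ones.

\begin{lemma}\label{lem:peel}
Suppose a node has rank $j\ge1$ and all its children have smaller rank. Then every type of level $1,\dots,j-1$ is reached by one of its children.
\end{lemma}
\begin{proof}
Let the node be $\epsilon\circ t$, and fix an assignment under which it selects some $w$ of level $j$. The type of $w$ is untouched in $t$. By Lemma~\ref{lem:untouched}, the value of $t$ contains all interpretations of untouched types. If a type of level $i<j$ were untouched, (T1) would give a model of $t$ of size $i<j\le|w|$, and $w$ would not be selected. For $\alpha\circ t$, use size $2h-i>2h-j\ge|w|$ instead.
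\end{proof}

With one variable, each child can clear only a little, and this forces exponential growth.

\begin{lemma}\label{lem:count}
Suppose the scheme uses one variable, and let $2\le j\le h-3$. Every node of rank at least $j$ contains at least $2^{j-2}$ nodes, itself included.
\end{lemma}
\begin{proof}
Consider a renaming that exchanges $H$ and $H'$ and fixes all other atoms. It preserves the instance, so it maps the value of a node under $v=H$ to its value under $v=H'$. Hence all interpretations that a node ever selects have the same size. If the node reaches some type, this size is $c$ or $2h-c$ for a unique $c\le h$, which we call its \emph{index}. By (T2), every type it reaches has level $c$ or skew $h-c$.

We use induction on $j$, the case $j=2$ being trivial. By passing to a descendant, we may assume that the node has rank at least $j$ and that its children have rank below $j$. By Lemma~\ref{lem:peel}, the children reach every type of level $2,\dots,j-1$. Call such a level $i$ \emph{served} if some child has index $i$ and rank at least $i$. Different levels are served by different children. If all are served, the number of nodes is at least
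\[
1+\sum_{i=2}^{j-1}2^{i-2}=2^{j-2}.
\]

Otherwise let $i$ be the largest unserved level, and take the two types of level $i$ given by (T3). A child reaching one of them has rank at least $i$, so its index is not $i$. Its index is therefore $h$ minus the skew of that type, which is at least $h-3\ge j$. The two skews differ, so we get two children of rank at least $i$, distinct from those serving $i+1,\dots,j-1$. The number of nodes is at least
\[
2\cdot2^{i-2}+\sum_{k=i+1}^{j-1}2^{k-2}=2^{j-2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:basic}
Let $n\ge10$, and let $\circ$ be the min-max or the surprise operator.
\begin{enumerate}
\item Over any reserve, every flip scheme defining $\circ$, with adjunction allowed, has depth at least $\lfloor n/2\rfloor-1$. If it uses one variable, it has length at least $2^{\lfloor n/2\rfloor-5}$.
\item With an empty reserve, $\circ$ is defined by a one-variable flip scheme of depth at most $\lfloor n/2\rfloor+4$ and length $n^{O(1)}2^{n/2}$.
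\end{enumerate}
\end{theorem}
\begin{proof}
(1) On our instance, the result contains the interpretations with $a=b=\lfloor h/2\rfloor$. It excludes those with $a=\lfloor h/2\rfloor$ and $b=a+1$. Both kinds have level at least $h-1$. By Lemma~\ref{lem:untouched}, some node has rank at least $h-1$.

By Lemma~\ref{lem:peel} and (T3), a node of rank $j\ge2$ has a child of rank at least $j-1$. So the rank of a node is at most its depth, which gives the first bound. Lemma~\ref{lem:count} with $j=h-3$ gives the second.

(2) We first build schemes $\lambda_j$ whose models are the interpretations of size $j$. Put $\lambda_0=\epsilon$, and for $1\le j\le h$ put
\[
\lambda_j=\epsilon\circ\lnot(\lambda_0\lor\dots\lor\lambda_{j-1}).
\]
Build the remaining layers in the same way from $\lambda_n=\alpha$ downward, using revisions of $\alpha$. Each $\lambda_j$ has depth at most $h$ and length at most $2^h$.

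Next we build a consistency test. The scheme $z(t)=\alpha\land\lnot t\land(\epsilon\circ(t\lor\alpha))$ has value $\{A\}$ if $t$ is inconsistent, and is inconsistent otherwise. Hence
\[
E(t)=(\alpha\land\lnot z(t))\lor\bigvee_{j<n}\Bigl(\lambda_j\land\bigl(\alpha\circ(\lambda_j\lor z(t))\bigr)\Bigr)
\]
has value $\U$ if $t$ is consistent, and empty value otherwise.

Write $\lambda_{>r}$ for the disjunction of the $\lambda_j$ with $j>r$, or $\lnot\top$ if there are none. For min-max and surprise, respectively, put
\begin{align*}
\theta_r&=\mu\land\lnot\bigvee_{v\in[\phi]}f_v(\lambda_{>r}),\\
\theta_r&=\mu\land\lnot\bigvee_{v\in[\phi]}\ \bigvee_{j=0}^{n}\Bigl(E(f_v(\mu)\land\lambda_j)\land f_v(\lambda_{>j+r})\Bigr).
\end{align*}
A model $w$ of $\mu$ satisfies the first scheme iff its max-distance is at most $r$. It satisfies the second iff $d(v,w)\le d(v,u)+r$ for all $v\in[\phi]$ and $u\in[\mu]$, that is, iff its max-surprise is at most $r$. So in both cases the operator is defined by
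\begin{equation}\label{eq:first}
\theta_0\lor\bigvee_{r=1}^{n}\bigl(\theta_r\land\lnot E(\theta_{r-1})\bigr).
\end{equation}
The tests are nested at most twice, so the depth is at most $h+4$. The scheme consists of polynomially many copies of the $\lambda_j$ and polynomially many other operations.
\end{proof}

Part (1) applies to any operator that gives the same compromise on our instance, such as the leximax refinement of min-max.

\section{Adding Input Disjunctions}\label{sec:input}

If a variable may range over $[\mu]$, the maximization can be done in the right order. Put
\[
\tau_w=\alpha\circ f_w(\phi),\qquad\delta=\epsilon\circ\bigvee_{w\in[\mu]}\tau_w,
\]
and consider the following scheme of depth $2$:
\begin{equation}\label{eq:repair}
\bigvee_{w\in[\mu]}\Bigl(f_w(\epsilon)\land\bigvee_{v\in[\phi]}f_v(\tau_w\land\delta)\Bigr).
\end{equation}

\begin{proposition}\label{prop:repair}
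Scheme \eqref{eq:repair} defines the min-max operator. It defines the surprise operator if $f_v$ is replaced by $f_{v^*}$, and $\phi$ is replaced in $\tau_w$ by $\bigvee_{v\in[\phi]}f_{v^*}(\epsilon)$.
\end{proposition}
\begin{proof}
The models of $\tau_w$ are the sets $v\sd w$ for the $v\in[\phi]$ farthest from $w$. Their size is the max-distance of $w$. So $\tau_w\land\delta$ is equivalent to $\tau_w$ if $w$ minimizes max-distance, and is inconsistent otherwise. In the first case, flipping by a farthest $v$ recovers $w$, the only model of $f_w(\epsilon)$.

By the same argument, the modified scheme minimizes $\max_v d(v^*,w)$. As observed in \cite{Haret},
\[
d(v^*,w)=d(v,w)-d(v,\mu)+\sum_{u\in[\phi]}d(u,\mu),
\]
and the last sum depends on neither $v$ nor $w$.
\end{proof}

These schemes are correct replacements for the two postulates in Proposition~\ref{prop:fail}. The second relies on adjunction, which supplies the numbers $d(v,\mu)$ from outside. We show that input disjunctions and sums together cannot replace it at bounded depth. The reason is that surprise compares differences of distances, which the order of the distances does not determine.

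Let $n\ge54$, $m=\lfloor n/27\rfloor$ and $K=\lfloor(m-1)/2\rfloor$. We use two instances. Each partitions $A$ into five \emph{blocks} $P,Q,R,T,Z$, the first four inside $B$. The sizes of $P,Q,R,T$ are $m,2m,4m,7m$ in the first instance and $2m,m,4m,7m$ in the second. Writing unions of blocks as words, both instances have
\[
[\phi]=\{PT,PR\},\qquad[\mu]=\{\emptyset,PQR\}.
\]

\begin{table}[t]\centering
\begin{tabular}{lcccccccc}
\toprule
&$\emptyset$&$Q$&$PR$&$PQR$&$PT$&$PQT$&$RT$&$QRT$\\
\midrule
first instance&0&2&5&7&8&10&11&13\\
second instance&0&1&6&7&9&10&11&12\\
\bottomrule
\end{tabular}
\caption{Sizes, in units of $m$, of the eight anchors that avoid $Z$.}
\label{tab:anchors}
\end{table}

\begin{example}\label{ex:two}
By Table~\ref{tab:anchors}, the max-surprise of $\emptyset$ is $|PR|-|Q|$ and that of $PQR$ is $|QRT|-|PT|$. These are $3m$ and $5m$ in the first instance, but $5m$ and $3m$ in the second. So the surprise operator selects $\emptyset$ in the first instance and $PQR$ in the second.
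\end{example}

An \emph{anchor} is an element of the group generated under $\triangle$ by $A$ and the models of $\phi$ and $\mu$. The anchors are the eight sets in Table~\ref{tab:anchors} and their complements, and we match them across the instances by name. Since $|A|\ge27m$, the complements have size at least $14m$. So the sixteen anchors have the same order by size in both instances, with gaps of at least $m>2K$.

An interpretation within distance $K$ of an anchor has a unique form $g\sd z$, with $g$ an anchor and $|z|\le K$. Its \emph{address} consists of the name of $g$ and the five sizes of the intersections of $z$ with the blocks. The \emph{radius} of the address is $|z|$. Every block has more than $K$ atoms, so the same addresses occur in both instances.

Addresses also determine comparisons of size in the same way in both instances. For different anchors, the gap decides. For the same anchor $g$, each of the five numbers is subtracted from $|g|$ or added to it, according to whether its block lies in $g$.

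Consider a pair of sets of interpretations, one for each instance, and let $k\le K$. The pair is \emph{$k$-small} if, for some set of addresses of radius at most $k$, each member consists exactly of the interpretations with those addresses. It is \emph{$k$-tame} if it, or the pair of its complements, is $k$-small. Operations on pairs act on each member separately.

\begin{lemma}\label{lem:tame}
Let $k\le K$.
\begin{enumerate}
\item Connectives and flips by anchors preserve $k$-tameness.
\item If $k<K$, a base revision of a $k$-tame pair is $(k+1)$-tame.
\item If $k\ge1$ and $3k\le K$, a sum of $k$-tame pairs is $2k$-tame.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Connectives act on the sets of addresses, and a flip changes only the anchor of an address.

(2) For a small pair, a base revision selects the same addresses in both instances. The complement of a $k$-small set contains all interpretations of size $k+1$. So before revising $\epsilon$ we may intersect it with the ball of radius $k+1$ around $\emptyset$, which gives a $(k+1)$-small pair. For $\alpha$, use the ball around $A$.

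(3) First take two addresses $(g,p)$ and $(g',p')$ whose radii add up to at most $K$. The sum of the corresponding sets consists of all interpretations with addresses $(g\sd g',\,p+p'-2o)$, where $o$ is an integer vector with $0\le o\le\min(p,p')$ in each coordinate. All these overlaps $o$ are possible because each block has more than $K$ atoms. Hence a $k_1$-small pair plus a $k_2$-small pair is $(k_1+k_2)$-small whenever $k_1+k_2\le K$.

Next let $W$ and $Y$ be $k$-small, and consider $(\U\setminus W)\oplus Y$. If $Y$ is empty, so is the sum. Otherwise, $x$ lies outside the sum iff $\{x\}\oplus Y\subseteq W$. Such an $x$ lies in $W\oplus Y$, so it has an address of radius at most $2k$. Renamings within blocks preserve $W$ and $Y$, and act transitively on the interpretations with a given address. So the condition holds for $x$ iff $X\oplus Y\subseteq W$, where $X$ is the set of all interpretations with the address of $x$. By the previous paragraph and $3k\le K$, this inclusion holds in both instances or in neither. The complement of the sum is therefore $2k$-small.

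Finally consider $(\U\setminus W)\oplus(\U\setminus Y)$. Since $|A|\ge3k+2$, we have $\binom{|A|}{j+1}\ge2\binom{|A|}{j}$ for $j\le k$. So the interpretations of radius $k+1$ outnumber those of radius at most $k$, and $|\U\setminus Y|>|W|$. No translate of $\U\setminus Y$ then fits inside $W$, and the sum is $\U$.
\end{proof}

\begin{theorem}\label{th:input}
Let $n\ge54$. Over any reserve, a flip scheme with input disjunctions but no adjunction needs depth at least $\lfloor n/54\rfloor$ to define the surprise operator. If sums are also allowed, it needs depth at least $\log_2\lfloor n/54\rfloor-1$. Both bounds hold even if the scheme need only be correct when $\phi$ and $\mu$ have two models each.
\end{theorem}
\begin{proof}
Evaluate subschemes on the two instances under matching assignments. The constants $\phi,\mu,\epsilon,\alpha,\top$ give $0$-tame pairs. Variables range over anchors, and each indexed disjunction is a union over two matching assignments.

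By Lemma~\ref{lem:tame} and induction, a scheme of depth $e$ without sums gives an $e$-tame pair if $e\le K$. With sums, it gives a $2^e$-tame pair if $2^{e+1}\le K$. In a tame pair, $\emptyset$ belongs to both members or to neither. By Example~\ref{ex:two}, the pair of results is therefore not tame. So $e\ge K+1$ in the first case and $2^{e+1}\ge K+1$ in the second, where $K+1\ge\lfloor n/54\rfloor$.
\end{proof}

Together with Theorem~\ref{th:basic}(2) and Proposition~\ref{prop:repair}, this gives the second row of Table~\ref{tab:main}.

\section{Adding Sums}\label{sec:sums}

Sums let a scheme double the radius of a ball in one step. We first show that, without input disjunctions, this is the best possible rate. We then show that logarithmically many steps suffice in total.

For $X\subseteq\U$ and $y\subseteq C$, the \emph{slice} of $X$ at $y$ is $\{x\subseteq B\mid x\cup y\in X\}$. \emph{Layer $i$} consists of the subsets of $B$ of size $i$. Call $X$ \emph{$k$-periodic} if each slice is a union of layers and, within each slice, the presence of layer $i$ for $k\le i\le n-k$ depends only on the parity of $i$.

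\begin{lemma}\label{lem:periodic}
Let $k\ge2$. Connectives and flips by $B$ preserve $k$-periodicity. Base revisions and sums of $k$-periodic sets are $2k$-periodic.
\end{lemma}
\begin{proof}
The first claim is immediate. A base revision keeps, in each slice, either nothing or one extreme layer of that slice. This layer lies outside $[k+2,n-k-2]$, since a layer $i$ in that range comes with layers $i-2$ and $i+2$. As $k+2\le2k$, the result is $2k$-periodic.

A slice of a sum is a union of sums of slices, so it suffices to add two slices. The sum of layers $a$ and $b$ is the union of the layers $c$ such that $a+b+c$ is even and
\[
|b-c|\le a\le\min(b+c,\,2n-b-c).
\]
This condition is symmetric in $a,b,c$. Suppose it holds for some $c\in[2k,n-2k]$, and let $c'$ lie in the same range and have the same parity.

One of $a,b$ lies in $[k,n-k]$. Indeed, if both were below $k$, or both above $n-k$, we would have $c<2k$. If one were below and the other above, we would have $c>n-2k$. Say $a\in[k,n-k]$.

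The nonempty interval from $|b-c'|$ to $\min(b+c',2n-b-c')$ has endpoints of the same parity as $a$. Its left endpoint is at most $n-2k$, and its right endpoint is at least $2k$. So its point $a'$ nearest to $a$ lies in $[k,n-k]$ and has the parity of $a$. Layer $a'$ is then present along with layer $a$, and its sum with layer $b$ contains layer $c'$.
\end{proof}

For the upper bounds, take an empty reserve. The schemes
\[
\kappa_0=\epsilon,\qquad\kappa_1=\epsilon\lor(\epsilon\circ\lnot\epsilon),\qquad\kappa_j=\kappa_{\lfloor j/2\rfloor}\oplus\kappa_{\lceil j/2\rceil}\quad(j\ge2)
\]
define the balls of radius $j$ around $\emptyset$. Thus $t\oplus\kappa_j$ holds within distance $j$ of a model of $t$. We first build $\kappa_s$ for all powers of two $s\le4n$, in $O(\log n)$ steps.

We will handle functions on $\U$ that depend on the instance and take $O(n)$ possible values. Such a function is \emph{available} once each of its level sets has been defined by a scheme. A pointwise combination of available functions is available using connectives alone. The next lemma saves steps by processing distant values together.

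\begin{lemma}\label{lem:filter}
Let $s\le4n$ be a power of two, and let $p\colon\U\to s\mathbb Z\cup\{\infty\}$ and $q\colon\U\to\mathbb Z$ be available. Suppose that $|p(x)-q(w)|\le3s$ whenever $p(x)$ is finite and $d(x,w)\le s$. Then
\[
M_sp(w)=\min\{p(x)\mid d(x,w)\le s\}
\]
is available after seven more steps.
\end{lemma}
\begin{proof}
For each residue $i$ modulo $7$, form the sum of $\kappa_s$ with the set on which $p/s$ is finite and congruent to $i$. These sums tell us which residues occur within distance $s$ of $w$. The finite values of $p/s$ there lie among seven consecutive integers determined by $q(w)$. So the residues and $q(w)$ determine $M_sp(w)$.
\end{proof}

\begin{lemma}\label{lem:transform}
Let $Y\subseteq\U$ be a nonempty set defined by a scheme. Let $G\colon\U\to\{0,\dots,n\}$ be available, with $|G(x)-G(w)|\le d(x,w)$ for all $x,w$. Then
\[
F(w)=\min_{v\in Y}\bigl(G(v)+d(v,w)\bigr)
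\]
is available after $O(\log n)$ more steps.
\end{lemma}
\begin{proof}
Note that $0\le F\le2n$ and $|F(x)-F(w)|\le d(x,w)$. Let $s_0$ be the least power of two with $s_0\ge2n$. We pass through the scales $s=1,2,4,\dots,s_0$ and then back.

\emph{Upward pass.} We construct functions $p_s\colon\U\to s\mathbb N\cup\{\infty\}$ with two properties:
\begin{enumerate}
\item[(i)] $G\le p_s\le G+2s$ wherever $p_s$ is finite;
\item[(ii)] for every multiple $r$ of $s$, we have $F(w)\le r$ iff $p_s(x)+d(x,w)\le r$ for some $x$.
\end{enumerate}
Let $p_1$ equal $G$ on $Y$ and $\infty$ elsewhere. Given $p_s$, let $p_s^{\rm even}$ and $p_s^{\rm odd}$ keep its values that are even and odd multiples of $s$, respectively, and be $\infty$ elsewhere. Put
\[
p_{2s}=\min\bigl(p_s^{\rm even},\ s+M_sp_s^{\rm odd}\bigr).
\]
By (i), Lemma~\ref{lem:filter} applies with $q=G$. Property (i) passes to $p_{2s}$ because $G$ changes by at most $s$ over distance $s$.

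For (ii), let $r$ be a multiple of $2s$. If $p_{2s}(y)+d(y,w)\le r$, the triangle inequality gives an $x$ with $p_s(x)+d(x,w)\le r$. Conversely, suppose $x$ satisfies the latter inequality. If $p_s(x)$ is an even multiple of $s$, take $y=x$. Otherwise $p_s(x)+s\le r$. Let $y$ be obtained by moving $\min(s,d(x,w))$ edges from $x$ toward $w$. Then
\[
p_{2s}(y)+d(y,w)\le p_s(x)+\max(s,d(x,w))\le r.
\]

\emph{Downward pass.} Let $F_s$ be $F$ rounded up to a multiple of $s$. By (ii) with $r=0$, the function $F_{s_0}$ is $0$ where $p_{s_0}=0$ and $s_0$ elsewhere, so it is available. We claim that for $s<s_0$,
\begin{equation}\label{eq:down}
F_s=\min\bigl(F_{2s},\ p_s,\ s+M_sF_{2s}\bigr).
\end{equation}
Each finite term on the right is a multiple of $s$ and is at least $F$; for $p_s$ this follows from (ii). So the right side is at least $F_s$.

For the other inequality, let $r=F_s(w)$. If $r$ is a multiple of $2s$, then $F_{2s}(w)=r$. Otherwise use (ii) to choose $x$ with $p_s(x)+d(x,w)\le r$. If $p_s(x)=r$, then $x=w$ and the second term equals $r$. If not, then $p_s(x)\le r-s$. Moving $\min(s,d(x,w))$ edges from $w$ toward $x$ gives a $y$ with $p_s(x)+d(x,y)\le r-s$. By (ii), $F(y)\le r-s$. Since $r-s$ is a multiple of $2s$, also $F_{2s}(y)\le r-s$, and the third term is at most $r$. This proves \eqref{eq:down}.

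The function $F_{2s}$ changes by at most $2s$ over distance $s$, so Lemma~\ref{lem:filter} applies with $p=q=F_{2s}$. We reach $F_1=F$ after seven steps per scale in each pass.
\end{proof}

\begin{theorem}\label{th:sums}
Let $n\ge4$, and let $\circ$ be the min-max or the surprise operator.
\begin{enumerate}
\item Over any reserve, every flip scheme defining $\circ$ with sums and adjunction, but no input disjunctions, has depth at least $\log_2(\lfloor n/2\rfloor-1)-1$. It therefore has at least that many steps.
\item With an empty reserve, $\circ$ is defined by a flip scheme with sums of depth at most $\lceil\log_2n\rceil+3$, and also by one with $O(\log n)$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $[\phi]=\{\emptyset,B\}$, and let $[\mu]$ consist of all subsets of $B$. Adjunction has no effect, and both operators select layers $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The constants are $2$-periodic. By Lemma~\ref{lem:periodic}, a scheme of depth $e$ has a $2^{e+1}$-periodic value. The result contains layer $\lfloor n/2\rfloor$ but not layer $\lfloor n/2\rfloor-2$. Hence $2^{e+1}>\lfloor n/2\rfloor-2$.

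(2) For the depth bound, use scheme \eqref{eq:first} with $\lambda_j=\kappa_j\land\lnot\kappa_{j-1}$ for $j\ge1$, and with $E(t)=t\oplus\top$. The layers have depth at most $\lceil\log_2n\rceil+1$, and the tests add at most two.

For the bound on steps, we use $d(v,w)=n-d(v,A\setminus w)$. For min-max, apply Lemma~\ref{lem:transform} with $G=0$ and $Y=[\phi]$. The max-distance of $w$ is then $n-F(A\setminus w)$. For surprise, first apply the lemma with $G=0$ and $Y=[\mu]$, obtaining the function $d(\cdot,\mu)$. Apply it again with this function as $G$ and with $Y=[\phi]$. The max-surprise of $w$ is then $n-F(A\setminus w)$.

In both cases it remains to maximize $F$ over $\xi=\mu\oplus\alpha$, whose models are the complements of those of $\mu$. Go through the $O(\log n)$ binary digits of $F$, starting with the most significant. If $\eta$ defines the set on which the current digit is $1$, replace $\xi$ by
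\[
\xi\land\bigl(\eta\lor\lnot((\xi\land\eta)\oplus\top)\bigr).
\]
This keeps the models with digit $1$ if there are any, and keeps all models otherwise. At the end, $\xi\oplus\alpha$ defines the operator.
\end{proof}

The last construction uses no variables, and only polynomially many connectives when repeated subschemes are shared. Theorems~\ref{th:input} and~\ref{th:sums} complete Table~\ref{tab:main}.

\begin{example}
For consistent $t$, the Dalal revision of $t$ by $t'$ is
\[
t'\land\bigl(t\oplus(\epsilon\circ(t\oplus t'))\bigr),
\]
which adds three to the depth. So any definition of min-max or surprise from $\phi$, $\mu$, connectives and Dalal revisions of consistent priors must nest those revisions $\Omega(\log n)$ deep.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The method that defines Dalal's operator with one base revision does not extend to the min-max and surprise operators. In the original notation they need linear depth and, with one variable, exponential length. Among the three devices studied here, the requirements for constant depth are exact. Min-max needs input disjunction, and surprise needs both input disjunction and adjunction. Where a required device is missing, sums reduce the depth from linear to logarithmic, and no further.

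Three questions remain. With input disjunctions alone, our bounds on the depth of surprise are about $n/54$ and $n/2$, and we do not know the right constant. Our exponential bound on length assumes one variable, so the trade-off between variables and length is open. Finally, schemes could be allowed to rename atoms, including exchanges with the reserve, and our arguments do not cover that extension.

\end{document}
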